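# Round-Trip Routing over One-Way Links: Near-Optimal after Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider routing in the CONGEST model when links are one-way: the network is an unknown directed graph, and a vertex hears nothing back over the edges on which it sends. The fast routing algorithms for expanders (Ghaffari, Kuhn, and Su, PODC 2017; Chang, Huang, and Su, PODC 2024) and for general graphs (Haeupler, Räcke, and Ghaffari, STOC 2022) send messages backwards along edges, so they do not run in this model.

Our main result concerns *round-trip requests*: pairs of vertices that share a request name and want to send messages to each other. Suppose the vertices know an upper bound $T$ on the time in which the requests can be served by some protocol, which may be tailored to the network and may use coding. We give a randomized algorithm that serves them in $T^{O(1)}\cdot 2^{O(\sqrt{\log n\log\log n})}$ rounds on **every** directed graph, with no knowledge of the topology. For any constant $\epsilon>0$, it can instead spend $T^{O(1)}n^{O(\epsilon)}$ rounds on preprocessing, after which each exchange between the same pairs takes $\tilde O(T)$ rounds. In particular, after preprocessing, a one-way network can simulate a two-way round within a polylogarithmic factor of the best time that its topology allows.

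As a side result, our technique gives a barrier in the ordinary two-way model. A superpolylogarithmic lower bound for randomized routing, sorting, or MST on expanders would show that a polynomial-time function has no circuits of near-linear size and polylogarithmic depth.

## 1 Introduction

In the CONGEST model, the $n$ vertices of a graph $G=(V,E)$ have distinct $O(\log n)$-bit identifiers and communicate in synchronous rounds. An edge carries one $O(\log n)$-bit *word* per round, and local computation is free. It is almost always assumed that edges carry messages in both directions, even when the input graph is directed.

In this work, we drop that assumption. In the *one-way model*, $G$ is directed and an edge $(u,v)$ carries messages only from $u$ to $v$. Vertices start simultaneously, have private randomness, and know $n$ and their own incoming and outgoing ports. They do not know where the ports lead. Afek and Gafni [AG94] studied traversal and election in unidirectional networks, and Ostrovsky and Wilkerson [OW95] studied how to send a message against a single edge. With bounded messages and local broadcast, Kuhn and Oshman [KO11] showed that counting can take polynomially many rounds even at diameter two.

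With two-way links, routing has become a basic tool. In *expander routing*, each vertex $v$ of a graph of conductance $\phi$ sends and receives at most $\deg(v)$ tokens. Ghaffari, Kuhn, and Su [GKS17] solved this problem in $\mathrm{poly}(\phi^{-1})\cdot2^{O(\sqrt{\log n\log\log n})}$ rounds, and Ghaffari and Li [GL18] removed the $\log\log n$. Building on [CS20], Chang, Huang, and Su [CHS24] matched the former bound deterministically, with a tradeoff between preprocessing and query time. For general undirected graphs, Haeupler, Räcke, and Ghaffari [HRG22] route in time polynomial in the optimum, times $n^{o(1)}$.

These algorithms need feedback. In [CHS24], for example, a destination emits a dummy token, which meets the real token and brings it home by retracing its steps. We ask whether routing can be as efficient when no step can be retraced.

### 1.1 Our Contribution

A *request* is a pair of distinct vertices that both know its unique $O(\log n)$-bit name. They need not know each other's identifiers. There are $\mathrm{poly}(n)$ requests, and a vertex may belong to many. In an *exchange*, the two ends of every request send each other one word.

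Our benchmark $\mathsf{OPT}$ is the fewest rounds in which any one-way protocol can deliver one *bit* in each direction of every request, with probability at least $2/3$ that all bits arrive correctly. That protocol may be designed for the given graph and requests, and its messages may be arbitrary functions of what the sender knows.

**Theorem 1.1.** *Let $G$ be any directed graph with any set of requests, and let $\sqrt{\log\log n/\log n}\le\epsilon\le1$. Suppose all vertices know a number $T\ge\mathsf{OPT}$. There is a randomized one-way algorithm that preprocesses the requests in $T^{O(1)}n^{O(\epsilon)}$ rounds such that, with high probability, each later exchange takes $T\cdot(2/\epsilon)^{O(1/\epsilon)}\log^{O(1)}n$ rounds.*

The graph need not be an expander, be Eulerian, have small diameter, or be strongly connected. The only earlier bound that we know for this problem comes from pipelined flooding and is linear in the number of requests. Taking the smallest $\epsilon$ gives the following.

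**Corollary 1.2.** *Given $T\ge\mathsf{OPT}$, one exchange can be performed with high probability in $T^{O(1)}\cdot2^{O(\sqrt{\log n\log\log n})}$ rounds, including all preprocessing.*

Theorem 1.1 combines an algorithmic statement with an information-theoretic one. The *dilation* of a family of walks is their maximum length, and its *congestion* is the maximum number of traversals of an edge. A set of requests is *$(c,h)$-feasible* if each request has a closed walk through its two ends, called its *witness*, such that the witnesses have congestion at most $c$ and dilation at most $h$.

**Theorem 1.3.** *Let $\epsilon$ be as above, and suppose the requests are $(c,h)$-feasible for known $c$ and $h$. In $c\cdot h^{O(1)}n^{O(\epsilon)}$ one-way rounds, one can find with high probability a path in each direction for every request, known to its first vertex. The paths have congestion at most $\alpha c$ and dilation at most $\alpha h$, where $\alpha=(2/\epsilon)^{O(1/\epsilon)}\log^{O(1)}n$.*

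**Theorem 1.4.** *Every set of requests with $\mathsf{OPT}\le T$ is $(O(T\log^5n),O(T\log^3n))$-feasible.*

Theorem 1.1 follows by scheduling the paths with random delays (Fact 2.2). Analogues of Theorem 1.4 were known for completion time in undirected graphs [HWZ20] and for throughput under symmetric demands in directed graphs [KKV14].

Our main application is a general simulation. Define the *feedback time* of $G$ as the value of $\mathsf{OPT}$ when the two ends of every edge form a request. No protocol can simulate a round of two-way communication in fewer rounds.

**Corollary 1.5.** *Fix a constant $\epsilon>0$, and suppose the vertices know an upper bound $T$ on the feedback time. Any $t$-round two-way algorithm on the underlying undirected graph, with $t\le\mathrm{poly}(n)$, can be simulated with high probability in $\tilde O(Tt)+T^{O(1)}n^{O(\epsilon)}$ one-way rounds.*

*Proof.* Name each edge by the identifier and port of its tail. The head learns this name in one round. Apply Theorem 1.1, with one exchange for each simulated round. ∎

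Thus, on networks with a known polylogarithmic feedback time, polynomial CONGEST upper bounds hold over one-way links up to polylogarithmic factors. Examples are $\tilde O(D+\sqrt n)$ rounds for MST [KP98], where $D$ is the undirected diameter, and $\tilde O(n^{1-2/k})$ rounds for listing $k$-cliques [CHS24].

The restriction to round trips cannot be removed. Take a star whose edges point away from the center, and let the center hold one bit for each leaf. With known topology, one round suffices. With unknown ports, the messages on a port must allow any one of the $n-1$ bits to be recovered. This takes $\Omega(n/\log n)$ rounds by the one-way lower bound for indexing [KNR99]. We leave open whether Theorem 1.1 can be made deterministic, and whether its preprocessing can be made linear in $T$.

As a side result, we obtain two statements about expanders. Let $\deg$ count both incoming and outgoing edges, and let $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. A *directed $\phi$-expander* has at least $\phi\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}$ edges leaving every set $S$.

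**Theorem 1.6.** *On a directed $\phi$-expander with known $\phi$, expander routing and sorting (with $\deg(v)$ tokens per vertex $v$) can be solved with high probability in $\mathrm{poly}(\phi^{-1})\cdot2^{O(\sqrt{\log n})}$ one-way rounds.*

The factor $2^{O(\sqrt{\log n})}$ matches [GL18], which remains the best two-way bound we know (see [HP26]). We do not improve it, but we show why proving it optimal would be hard.

**Theorem 1.7.** *There is a polynomial-time function $\mathsf{Route}$, with $s$ input bits and $O(s)$ output bits, with the following property. If $\mathsf{Route}$ has Boolean circuits of size $s\log^{O(1)}s$ and depth $\log^{O(1)}s$, then routing, sorting, and MST on $\phi$-expanders with known $\phi$ have randomized $\mathrm{poly}(\phi^{-1},\log n)$-round algorithms, with one-way or two-way links.*

To our knowledge, Valiant's problem [Val77] of excluding even linear size and logarithmic depth for such a function is open. Earlier circuit barriers on expanders, such as [EFF+22], simulate a circuit by means of expander routing. They therefore say nothing below the cost of routing itself.

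### 1.2 Previous Results and Key Challenges

**The Two-Way Approach.** The algorithms of [GKS17, GL18, CS20, CHS24] split an expander into parts, embed a virtual expander on each part, and recurse. General graphs are handled through length-constrained expander decompositions [HRG22]. Such decompositions also exist for symmetric demands in directed graphs, where they can be computed centrally in polynomial time [HLSW25].

**Challenge I – Finding Flows.** The embeddings come from random walks or from flows. Random walks need not spread evenly in a directed graph, and the sender of a walk does not learn where it went. Distributed flow algorithms [LPP15, HHS23] communicate backwards along edges. So we need flows to create feedback, and feedback to compute flows.

**Challenge II – Finding Clusters.** A vertex can learn that it is reachable from a center, but flooding does not tell it how quickly it can reach the center. It may also be swamped by traffic from vertices that it cannot reach at all. Directed decompositions deal with this by growing both in-balls and out-balls from a center. We can grow only out-balls.

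### 1.3 Our Approach

**Machines.** A *machine* is a set of request endpoints joined by directed walks in the pattern of a hypercube. It can run parallel algorithms. We start from a machine with one member, which needs no links, and let each machine build a larger one.

**Packing with Little Feedback.** We show that the path-packing algorithm of Lotker, Patt-Shamir, and Pettie [LPP15] can be run forwards, apart from one report per sink in each iteration. A machine can carry these reports. It can therefore compute flows of value somewhat larger than its own size, however large the surrounding graph is.

**Rebuilding.** The machine uses these flows to recruit new members and to embed a *shuffler* [KRV09, CHS24] on them directly in $G$. It then computes the next hypercube internally and discards itself. The new walks do not use the old ones, so losses in quality do not accumulate. Any parallel routing algorithm can be used for the internal computation, which gives Theorem 1.7.

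**Serve, Cut, or Split.** In a general graph, a machine may stop growing. We show that in this case a few saturated edges separate many endpoints that used to be close, and we delete those edges. Eventually no large group of mutually close endpoints remains upstream of a given vertex. Distances upstream are then large or asymmetric, and a random partition into out-balls removes a constant fraction of what the vertex hears.

## 2 Preliminaries

Each request has two *terminals*, one at each end. We identify a terminal with its vertex when speaking of walks and distances. From now on, $n$ is a sufficiently large known upper bound on $c$, $h$, and the numbers of vertices, edges, and terminals. This changes $n$ only polynomially. "With high probability" (w.h.p.) means with probability $1-n^{-a}$ for a constant $a$ as large as we need. Each subroutine runs for a number of rounds fixed in advance.

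**Distances.** For a subgraph $H$, let $\mathrm{dist}_H$ denote directed distance. The *round-trip distance*
$$\delta_H(u,v)=\max\{\mathrm{dist}_H(u,v),\mathrm{dist}_H(v,u)\}$$
is symmetric and satisfies the triangle inequality.

**Routing along Walks.** A walk is described by its sequence of identifiers and ports. A message can carry this description, which gives the first fact below. The second follows by giving each message a random initial delay.

**Fact 2.1.** *Consider walks of congestion $c$ and dilation $h$, each known to its first vertex. Sending $g$ words along each walk takes $O(ch(h+g))$ rounds.*

**Fact 2.2** ([LMR94]). *If the walks are simple paths and their vertices have stored the next hops, then sending one word along each takes $O(c+h\log n)$ rounds w.h.p.*

**Hypercubes.** The *bit-fixing path* between two nodes of a hypercube corrects their differing bits from left to right. In an $N$-node hypercube, each directed arc lies on exactly $N/2$ of the $N^2$ bit-fixing paths. A *Valiant path* consists of two bit-fixing paths through a uniformly random midpoint.

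**Fact 2.3** ([VB81]). *If each node is the start of at most $g$ and the end of at most $g$ independent Valiant paths, their congestion is $O(g+\log n)$ w.h.p.*

**Fact 2.4** ([NS81]). *An $N$-node hypercube can simulate one step of a CRCW PRAM with $gN\le\mathrm{poly}(n)$ processors and memory cells in $g\log^{O(1)}n$ steps.*

**Machines.** A *machine* is a set $M$ of terminals, its *members*, together with an embedded hypercube. Each member hosts one or two hypercube nodes. Each directed arc of the hypercube is represented by a walk in $G$ between the hosts, known to its first vertex. The congestion and dilation of the machine are those of these walks. By Facts 2.1 and 2.4, a machine can run PRAM algorithms on data held by its members.

## 3 Reducing to a Relaxed Routing Task

Let $L=\lceil1/\epsilon\rceil$, and let $K$ be the smallest power of two that is at least $(2n)^{1/L}$. Our lower bound on $\epsilon$ gives
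$$K=n^{O(\epsilon)},\qquad 2^{O(L)}\log^{O(1)}n=K^{o(1)},\qquad (2L)^{O(L)}=K^{O(1)}.\tag{1}$$

Call the problem of Theorem 1.3 **Task 1**. We say that a request is *served* when each of its terminals knows a walk to the other. It suffices to serve many requests with short walks, even at a much larger congestion.

**Definition 3.1 (Task 2).** We are given $c$, $h$, and $k$ requests, of which an unknown subset of size $k'$ is $(c,h)$-feasible. The goal is to serve at least $k'-k/10$ requests in expectation.

**Theorem 3.2.** *Task 2 can be solved in $c(hK)^{O(1)}$ rounds. W.h.p. the walks have dilation at most $\lambda h$ and congestion at most $\omega c$, where $\lambda=(2L)^{O(L)}\log^{O(1)}n$ and $\omega=(hK)^{O(1)}$.*

Sections 4 and 5 prove this theorem. Appendix A derives Theorem 1.3 from it.

## 4 Core Tools: Shufflers, Packing, and Rebuilding

### 4.1 Shufflers

Let $N\le2n$ be a power of two, and call the $N$ nodes of the hypercube *slots*. Permutations $\sigma_1,\dots,\sigma_\tau$ of the slots define a *lazy walk*: in step $q$, it moves from $y$ along the *arc* $y\to\sigma_q(y)$ with probability $1/2$, and otherwise stays. The sequence is a *shuffler* if, from every start, the endpoint is within total variation distance $n^{-a}$ of uniform, for a large constant $a$.

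The next lemma is the cut-matching game [KRV09] in its directed form [Lou10].

**Lemma 4.1.** *Let $N\ge2$. In each of $\tau=O(\log^2n)$ iterations, one can choose a bisection of the slots so that the following holds. If each $\sigma_q$ is an arbitrary permutation exchanging the two sides of the $q$-th bisection, then $\sigma_1,\dots,\sigma_\tau$ is a shuffler w.h.p. Each bisection takes polylogarithmic time on $\tilde O(N)$ processors.*

*Proof.* Let $F_q(y)$ be the vector whose $x$-th entry is the probability of going from $x$ to $y$ in $q$ steps, minus $1/N$. Let $\Phi_q=\sum_y\|F_q(y)\|^2$. Write $F=F_{q-1}$ and $\sigma=\sigma_q$. Since $F_q(\sigma(y))=(F(y)+F(\sigma(y)))/2$, we have
$$\Phi_{q-1}-\Phi_q=\tfrac14\sum_y\|F(y)-F(\sigma(y))\|^2 .$$

Draw a random sign vector $\xi$, and compute $\mu(y)=\langle F(y),\xi\rangle$ by $q-1$ averaging steps. Bisect at a median $\mu^*$ of these values. The values sum to zero, so
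$$\sum_y(\mu(y)-\mu(\sigma(y)))^2\ge\sum_y(\mu(y)-\mu^*)^2\ge\sum_y\mu(y)^2 .$$
The last sum has expectation $\Phi_{q-1}$ and never exceeds $N\Phi_{q-1}$. By Hoeffding's inequality, w.h.p. $(\mu(y)-\mu(y'))^2\le O(\log n)\|F(y)-F(y')\|^2$ for all pairs $y,y'$. Hence the potential falls by an $\Omega(1/\log n)$ fraction in expectation. Since $\Phi_0<N$, Markov's inequality completes the proof. ∎

**Definition 4.2.** A *$(W,\ell_0)$-router*, where $\ell_0\le W$, is a CRCW PRAM algorithm with $NW$ processors and cells and running time $W$. Its input is a shuffler and a permutation $\pi$ of the slots. W.h.p. it outputs, for every $x$, a walk from $x$ to $\pi(x)$ along shuffler arcs, with congestion at most $W$ and dilation at most $\ell_0$.

The following router combines the hierarchy of [GKS17, GL18] with the pairing idea of [BKW03].

**Lemma 4.3.** *For any integer $1\le L\le\log n$, with $K$ defined from $L$ as above, there is a $(W,2^L\tau)$-router with $W=K\cdot2^{O(L)}\log^{O(1)}n$.*

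*Proof.* A *level-$i$ block* is a maximal set of slots that agree on their first $\min\{i\log K,\log N\}$ bits. Level-$L$ blocks are singletons. Let $s_L=\Theta(K\log n)$ and $s_i=4s_{i+1}$.

At level $i$, each slot $x$ has one *main* walk and $s_i$ *spare* walks starting at $x$. We maintain that all endpoints are independent, that the main walk ends uniformly in the level-$i$ block of $\pi(x)$, and that the spare walks end uniformly in the level-$i$ block of $x$. Independent lazy walks achieve this at level $0$, up to negligible total variation distance. Every step of the lazy walk is doubly stochastic, so these walks have congestion $O(s_0)$ w.h.p.

To reach level $i+1$, each slot keeps its main walk and $s_{i+1}$ spare walks, and offers the other $3s_{i+1}$. A kept walk that ends at $y$ and must enter the level-$(i+1)$ block $Y$ is extended by a walk offered by $y$ that ends in $Y$. Each offered walk is used at most once. We make the assignment by sorting on $(y,Y)$ and breaking ties by a fixed index.

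Suppose a level-$i$ block has $t\le K$ sub-blocks. For a pair $(y,Y)$ inside it, the demand has mean $(s_{i+1}+1)/t$ and the supply has mean $3s_{i+1}/t$. Both are sums of independent indicators, so w.h.p. every supply suffices. Now condition on the endpoints of the kept walks and on the sub-blocks in which the offered walks end. This fixes the assignment, and the endpoints of the offered walks remain independent and uniform in their sub-blocks. So the invariant is preserved.

Lengths at most double at each level, and congestion never increases. The computation consists of $L$ rounds of sorting and copying on $O(Ns_0\tau)$ words. ∎

### 4.2 Packing Routes without Reversing Them

In the rest of this section, we fix a subgraph $H$, a $(W,\ell_0)$-router, and integers $\Lambda,C,\Gamma$ between $2$ and $\mathrm{poly}(n)$. Only the head of an edge needs to know whether the edge is in $H$. We write $\mathsf{poly}$ for $(\Lambda\Gamma W\log n)^{O(1)}$.

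A set of terminals is *attached* to a machine if each has a walk from a member and a walk to a member, known to their first vertices and to the machine. We require that each member starts at most $\Gamma$ of the former and ends at most $\Gamma$ of the latter. All machines and attachments that we build have congestion $C\cdot\mathsf{poly}$ and dilation $\mathsf{poly}$. So in $C\cdot\mathsf{poly}$ rounds, a machine can collect $\mathsf{poly}$ words from each member and attached terminal, process them, and return answers.

For $\ell\le\Lambda$, create $C$ *copies* of every edge of $H$ in each of $2\ell$ *layers*. We consider two kinds of instances, with source, sink, and middle *nodes* located at vertices.

- In a *direct* instance, a *route* consists of a source node, a walk of at most $\ell$ edges from its vertex, and a sink node at the end of the walk. The $i$-th edge is represented by a copy in layer $i$.
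- In a *via* instance, a route consists of a source node, such a walk, a middle node, a second such walk starting in layer $\ell+1$, and a sink node.

Walks may be empty. Routes are *disjoint* if they share no node and no copy.

**Lemma 4.4.** *Suppose the source and sink nodes belong to members of a machine or to attached terminals, at most $\Gamma$ of each kind per terminal. W.h.p. a maximal family of disjoint routes can be found in $C\cdot\mathsf{poly}$ rounds. Each chosen route becomes known to the machine and to the vertices on it.*

*Proof.* The routes are the source–sink paths of an acyclic graph whose *elements* are the nodes and copies. We repeat the following on the unused elements.

1. Each element $x$ computes the number $\mathrm{cnt}(x)$ of paths from source nodes to $x$. If $x$ is not a source and this number is positive, it independently chooses a predecessor $y$ with probability $\mathrm{cnt}(y)/\mathrm{cnt}(x)$. Following these *pointers* leads back to a source and defines the *pointer path* of $x$.
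2. Each sink $t$ with $\mathrm{cnt}(t)>0$ draws a priority, distributed as the maximum of $\mathrm{cnt}(t)$ independent uniform numbers. It reports its priority and its pointer path to the machine.
3. For each source, the machine selects the reported path of highest priority that starts there. The source sends the description of this route along it, marking its elements as used.

Step 1 needs only forward messages. A node is handled by its vertex, and a copy by the tail of its edge. The predecessors of an element are then nodes at the same vertex or copies of edges entering it. Layer by layer, each edge transmits the counts and pointer paths of its $C$ copies. There are $n^{O(\ell)}$ routes, so counts, paths, and priorities fit in $O(\ell)$ words, with no ties w.h.p. Pointer paths that share an element have the same source, so the selected routes are disjoint.

To bound the number of iterations, we compare with Luby's algorithm, as in [LPP15]. Give each available route an independent uniform priority. For each sink $t$, its best route $P_t$ is uniform among the routes ending at $t$ and is independent of the value of its priority. Different sinks are independent.

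In the analysis only, send a token backwards along each $P_t$, processing elements in reverse topological order. At an element $x$, only the arriving token of highest priority survives, and its next step defines the pointer of $x$. If no token arrives, draw the pointer afresh. Given all that has been revealed, the remainder of the survivor's route is a uniform path into $x$. Hence these pointers and priorities have exactly the joint distribution of Steps 1 and 2.

By induction, the survivor at $x$ belongs to the highest-priority sink whose pointer path contains $x$. If a route has higher priority than every other route that it intersects, its token survives all the way, so Step 3 selects it. Thus we select all local maxima of the conflict graph on routes.

Removing the local maxima and their neighbors removes at least half of the edges of a graph in expectation [MRSZ11], and our further selections only remove more. After $O(\ell\log n)$ iterations no conflict remains w.h.p. One more iteration selects all remaining routes. ∎

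An edge is *saturated* if all its copies in some layer are used. A family of $z$ disjoint routes has congestion at most $2\Lambda C$ and saturates at most $2\Lambda z/C$ edges. Any walk of at most $\ell$ unsaturated edges can be represented by unused copies.

### 4.3 Recruiting and Rebuilding

**Lemma 4.5 (Recruiting).** *Given a machine $M$, a set $S$ of terminals, and $\rho\le\Lambda$, w.h.p. we can attach a set $Z\subseteq S$ in $C\cdot\mathsf{poly}$ rounds, using walks of length at most $\rho$. The procedure saturates a set $X$ of at most $2\Lambda|Z|/C$ edges and declares at most $2|Z|/\Gamma$ members* busy. *For every $u\in S\setminus Z$ and all members $x,x'$ that are not busy,*
$$\mathrm{dist}_{H-X}(x,u)>\rho\quad\text{or}\quad\mathrm{dist}_{H-X}(u,x')>\rho.$$

*Proof.* Apply Lemma 4.4 to the via instance with $\ell=\rho$, with $\Gamma$ sources and $\Gamma$ sinks per member, and with one middle node per terminal of $S$. Let $Z$ consist of the terminals whose middle node is used. A member is busy if all its sources or all its sinks are used. The last claim follows from maximality. ∎

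**Lemma 4.6 (Rebuilding).** *Let $Z$ be attached to $M$. In $C\cdot\mathsf{poly}$ rounds, w.h.p. we can build a possibly empty machine $M'\subseteq Z$, saturating a set $X$ of at most $4\tau\Lambda|Z|/C$ edges, such that:*

1. *$M'$ has dilation $O(\ell_0\Lambda\log n)$ and congestion $C\Lambda W\log^{O(1)}n$, regardless of those of $M$.*
2. *If $M'\ne Z$, there are $A,A'\subseteq Z$ with $\mathrm{dist}_{H-X}(A,A')>\Lambda$, each of size at least $|Z\setminus M'|/(16\tau W\log(2n))$.*

*Proof.* The case $|Z|\le1$ is trivial. Otherwise, distribute $N=2^d$ slots over $Z$, one or two per terminal, where $d=\lceil\log|Z|\rceil$. The machine $M$ runs Lemma 4.1. For each bisection, it solves two direct instances with $\ell=\Lambda$, one from each side to the other, with one node per slot. It completes the two partial matchings to a permutation by adding *fake* arcs, which have no walk in $H$. Let $X$ contain the edges saturated in any of these $2\tau$ instances. Each instance has at most $|Z|$ routes, which gives the bound on $|X|$.

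Let $f$ be the largest number of fake arcs added to one instance. That instance leaves $f$ sources and $f$ sinks unused. If $f>0$, their terminals form sets $A$ and $A'$ of size at least $f/2$, and maximality gives $\mathrm{dist}_{H-X}(A,A')>\Lambda$.

Next, $M$ runs the router on the $d$ permutations that flip one bit. This embeds the hypercube into the shuffler. Call a hypercube arc *faulty* if its walk uses a fake arc. There are at most $2\tau f\cdot dW$ faulty arcs.

We now discard the slots that are badly affected, as in [DPPU88]. A slot is *good* if at most $N/4$ of the bit-fixing paths from it, and at most $N/4$ of those to it, contain a faulty arc. Each arc lies on $N/2$ paths, so at most $8\tau fdW$ slots are not good. Let $M'$ consist of the terminals with a good slot. Then $|Z\setminus M'|\le8\tau fdW$, which proves the second claim.

Finally, fix a good slot for each terminal of $M'$, and assign a new hypercube to $M'$. For each of its arcs, try $\Theta(\log n)$ Valiant paths between the corresponding good slots. Each avoids all faulty arcs with probability at least $1/2$, and we keep one that does. By Fact 2.3, all the tried paths together have congestion $O(\log^2n)$. Expand the kept paths into shuffler arcs and then into walks of $H$. This gives the first claim. The machine $M$ sends these walks to the new members over their attachments. ∎

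## 5 Solving Task 2 using Machines

Fix witnesses for the $k'$ feasible requests. They appear only in the analysis. The algorithm maintains a subgraph $H$, initially $G$, and a set of *active* terminals, initially all of them. *Deleting* an edge means that its head ignores it for the rest of Task 2. A terminal that stops being active *retires*, but its vertex continues to relay messages. Define the in-ball
$$B(v,r)=\{u\text{ active}:\mathrm{dist}_H(u,v)\le r\}.$$
As the algorithm proceeds, distances only grow and balls only shrink.

### 5.1 Growing Machines in Territories

An *attempt* has a radius $\rho\ge h$ and a size guess $b\le n$. It uses the router of Lemma 4.3 and the parameters
$$\Lambda=2(L+1)\rho,\qquad\Gamma=K^7,\qquad C=c\Lambda K^{16},\qquad p_j=\min\{1,K^{j+3}/b\}.$$

**Attempt$(\rho,b)$.**

1. Each active terminal becomes a *leader* with probability $1/(2K^2b)$. The *territory* of a leader $z$ is the set of vertices $x$ for which $z$ is the only leader in $B(x,2\Lambda)$. A terminal $u$ is *safe* if $B(u,3\Lambda)$ contains exactly one leader. Both conditions are decided by forwarding the two smallest leader names heard so far, for $3\Lambda$ steps. A leader in its own territory forms a one-member machine $M_0$. It runs Steps 2 and 3 in the subgraph of $H$ induced by its territory.
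2. For $j=1,\dots,L$, every active terminal joins a sample $S_j$ independently with probability $p_j$. The machine $M_{j-1}$ recruits $Z_j\subseteq S_j$ with length bound $\rho$ and rebuilds it into $M_j$. An empty machine stops.
3. The machine $M_L$ recruits $Z_{L+1}$ from all active terminals of its territory, again with length bound $\rho$. It serves each request that has both terminals in $Z_{L+1}$, by sorting on request names and joining the attachments with Valiant paths. These terminals retire. Every safe member of $M_L$ that is not busy in this recruitment also retires.
4. All edges saturated during the attempt are deleted.

Territories are disjoint, so machines do not interfere with each other. By (1), we have $16\tau W\log(2n)\le K^2$ in Lemma 4.6. Also, each call to Lemma 4.5 or 4.6 with recruited set $Z$ saturates a set $X$ with
$$|X|\le|Z|/(cK^{15}).\tag{2}$$

Step 3 may retire unserved terminals. This is needed, since otherwise a request that cannot be served could keep disturbing the others. The next lemma shows that it does no harm.

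**Lemma 5.1.** *If a terminal of a request with a witness retires, then by the end of that attempt the request has been served or its witness has lost an edge.*

*Proof.* Consider the first attempt in which either terminal, say $u$, retires. Suppose the request is not served and its witness is intact afterwards. Then $u$ is a safe, non-busy member of a machine with some leader $z$, and $\mathrm{dist}_H(z,u)\le L\rho$. Every vertex $x$ of the witness satisfies $z\in B(x,2\Lambda)\subseteq B(u,3\Lambda)$, so the witness lies in the territory of $z$. It has length at most $\rho$ and contains no saturated edge. Lemma 4.5, with $u$ as both members, puts both terminals in $Z_{L+1}$. So the request is served, a contradiction. ∎

### 5.2 Eliminating Clusters

A *$(\rho,b)$-cluster at $v$* is a set of $b$ terminals in $B(v,\rho)$ with pairwise round-trip distances at most $\rho$. Fix $v$, $\rho$, and $b$, and write $B^+=B(v,5\Lambda)$. Define the non-increasing potential
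$$\Pi=\big|\{(u,u',\theta):u,u'\in B^+,\ \theta\in\{\rho,\Lambda\},\ \delta_H(u,u')\le\theta\}\big|.$$

**Lemma 5.2.** *Suppose $|B^+|\le K^2b$ and there is a $(\rho,b)$-cluster $Q$ at $v$. With probability at least $1/(5K^2)$, Attempt$(\rho,b)$ decreases $\Pi$ by at least $b^2/K^6$.*

*Proof.* In this proof, $H$ and $B^+$ refer to the start of the attempt. Put $\eta=K^{-3}$ and $m_j=p_jb$. Then $m_1\le K^4$, $m_j\le Km_{j-1}$, and $m_L=b$.

**A Lone Leader.** With probability at least $1/(4K^2)$, there is exactly one leader $z$ in $B^+$, and $z\in Q$. Assume this. Any vertex $x$ with $\delta_H(x,z)\le3\Lambda/2$ has $B(x,3\Lambda)\subseteq B^+$. So $x$ is in the territory of $z$, and the terminals at $x$ are safe.

By induction, each $u\in Z_j$ has $\delta_H(u,z)\le j\rho\le\Lambda/2$. In particular, $Z_j\subseteq B^+$. Moreover, every walk of length at most $\Lambda$ between terminals of $Q\cup\bigcup_jZ_j$ stays in the territory. The distance guarantees of Lemmas 4.5 and 4.6 for these terminals therefore hold in all of $H-X$.

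**The Samples Represent Every Small Cut.** An edge set $X$ *breaks* a pair $u,u'\in B^+$ if $\delta_H(u,u')\le\theta<\delta_{H-X}(u,u')$ for some $\theta\in\{\rho,\Lambda\}$. Call $u\in B^+$ *heavy* for $X$ if $X$ breaks $(u,u')$ for at least $\eta b$ terminals $u'$. Call $X$ *harmless* if fewer than $\eta b$ terminals are heavy for it. These notions do not depend on the samples, and a subset of a harmless set is harmless.

W.h.p. the following hold for every $j\le L$.

- (a) $|S_j\cap Q|\ge m_j/2$ and $|S_j\cap B^+|\le2K^2m_j$.
- (b) For every harmless $X$ with $|X|\le\eta m_j/K$, the sample $S_j$ contains at most $2\eta m_j$ heavy terminals. For each $u\in B^+$ that is not heavy, it contains at most $2\eta m_j$ terminals $u'$ such that $X$ breaks $(u,u')$.

If $p_j=1$, both hold with certainty. Otherwise $\eta m_j\ge K$, and (a) is a Chernoff bound. Each assertion in (b) concerns a fixed set of fewer than $\eta b$ terminals, so it fails with probability at most $e^{-\eta m_j/3}$. There are at most $(n+1)^{2\eta m_j/K}$ assertions, and a union bound applies.

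If the set of all edges deleted in Step 4 is not harmless, then $\Pi$ drops by at least $\eta^2b^2$, and we are done. So assume that it is harmless. By (a) and (2), each set $X$ saturated by a call of our machine in iteration $j$ has size at most $2m_j/K^{13}$. Hence (b) applies to $X$ with the sample $S_j$, and also with $S_{j-1}$ if $j>1$.

**The Machine Keeps Contact with the Cluster.** We prove by induction that $|M_j\cap Q|\ge m_j/4$ for $1\le j\le L$.

First consider the recruitment. For $j=1$, we have $|Z_1|\le2K^6$, so no edge is saturated and $z$ is not busy. Thus all of $S_1\cap Q$ is recruited. For $j>1$, let $X$ be the saturated set. At most $2|Z_j|/\Gamma\le4m_{j-1}/K^4$ members are busy. Since $M_{j-1}\subseteq S_{j-1}$, at most $2\eta m_{j-1}$ members are heavy for $X$. So some $x\in M_{j-1}\cap Q$ is neither. By Lemma 4.5, $X$ breaks $(x,u)$ for every $u\in(S_j\cap Q)\setminus Z_j$. By (b), there are at most $2\eta m_j$ such $u$.

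Next consider the rebuilding. If $M_j\ne Z_j$, take $A$, $A'$, and $X$ from Lemma 4.6. All pairs in $Z_j$ have round-trip distance at most $\Lambda$ in $H$, so $X$ breaks every pair in $A\times A'$. If both sets had more than $2\eta m_j$ terminals, then $A$ would contain a terminal that is not heavy, and $A'$ would violate (b) for it. Therefore $|Z_j\setminus M_j|\le K^2\cdot2\eta m_j=2m_j/K$. Altogether,
$$|M_j\cap Q|\ge m_j/2-2\eta m_j-2m_j/K\ge m_j/4 .$$

Finally, $M_L$ contains at least $b/4$ terminals of $Q$, all of them safe. At most $2K^2b/\Gamma\le b/8$ members are busy in Step 3. So at least $b/8$ terminals of $Q$ retire, and $\Pi$ drops by at least $b^2/8$. ∎

Let **Sweep$(\rho)$** run Attempt$(\rho,b)$ exactly $K^{13}$ times for each power of two $b\le n$.

**Corollary 5.3.** *Let $b\le n$ be a power of two with $|B(v,10(L+1)\rho)|\le K^2b$. After Sweep$(\rho)$, w.h.p. there is no $(\rho,b)$-cluster at $v$.*

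*Proof.* A cluster that is present at the end was present throughout. While a cluster exists, each attempt with size guess $b$ lowers $\Pi$ by $b^2/K^6$ with conditional probability at least $1/(5K^2)$. Since $\Pi\le2K^4b^2$, this can happen at most $2K^{10}$ times. By a Chernoff bound, $K^{13}$ such trials have more successes than that w.h.p. ∎

### 5.3 Splitting into Out-Balls

Let $J=\Theta(L\log n)$, $\beta=1/(20hJL)$, and $w=\Theta(\beta^{-1}\log n)$, with large enough constants. The next procedure is random ball carving [Bar96]. Its progress bound uses the symmetry argument known from random pivoting in directed reachability [Fin18].

**Split$(r)$.** Each active terminal $z$ draws a random rank, and an integer $g_z\ge0$ with $\Pr[g_z\ge s]=(1-\beta)^s$, truncated at $w$. It *covers* the vertices $x$ with $\mathrm{dist}_H(z,x)\le r+g_z$. Each vertex takes as its label the covering terminal of least rank, or $\bot$ if there is none. Edges whose ends have different labels are deleted.

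To implement this, $z$ starts flooding at time $w-g_z$, and each vertex forwards the least rank that it has heard until time $r+w$. One more round lets the head of each edge compare labels.

**Lemma 5.4.** *Split$(r)$ has the following properties.*

1. *An intact witness loses an edge with probability at most $\beta h+1/\mathrm{poly}(n)$.*
2. *Let $v$ be active. Let $p$ be the number of ordered pairs $(z,u)$ in $B(v,r+w)$ with $\mathrm{dist}_H(z,u)\le r+w$ before the split. After the split, $\mathbb E|B(v,r)|\le\sqrt p$.*

*Proof.* For the first claim, ignore the truncation, which has no effect w.h.p. Reveal the radii in order of rank until some terminal covers a vertex of the witness. By memorylessness, it covers the whole witness with probability at least $(1-\beta)^h$. In that case, or if no such terminal exists, all vertices of the witness get the same label.

For the second claim, fix the radii and let $U$ be the set of terminals covering $v$. Then $v\in B(v,r)\subseteq U\subseteq B(v,r+w)$, and the label $z$ of $v$ is uniform in $U$. A terminal $u$ stays in $B(v,r)$ only if its label is also $z$, which requires $\mathrm{dist}_H(z,u)\le r+w$. The expected number that stay is at most $\min\{|U|,p/|U|\}\le\sqrt p$. ∎

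### 5.4 The Algorithm and Its Analysis

Let $R_i=Jw\,(40(L+1))^i$ for $0\le i\le L$. Let $r_{i,t}=2R_i-tw$, which lies in $[R_i,2R_i]$ for $0\le t\le J$. The algorithm has $J$ *epochs*. Epoch $t$ first runs Sweep$(4R_i)$ for all $0\le i<L$, and then runs Split$(r_{i,t})$ for all $0\le i<L$.

**Lemma 5.5.** *W.h.p. every terminal retires.*

*Proof.* Fix a terminal $v$. After epoch $t$, let $\Theta_t=\prod_{i<L}|B(v,r_{i,t})|$ if $v$ is active, and let $\Theta_t=0$ otherwise. No factor ever increases, and $\Theta_0\le n^L$. We show that each epoch multiplies $\Theta$ by at most $0.9$ in expectation. The lemma then follows from Markov's inequality, since $\Theta_J\ge1$ if $v$ is still active.

Suppose $v$ is active at the start of epoch $t$. Its balls have sizes between $1$ and $K^L$, so some $i<L$ has $|B(v,R_{i+1})|\le K|B(v,R_i)|$. Put $r=r_{i,t-1}$ and $m=|B(v,r)|$. Let $b$ be the largest power of two that is at most $\max\{1,m/2\}$. Then $|B(v,R_{i+1})|\le4Kb\le K^2b$. By Corollary 5.3, w.h.p. no $(4R_i,b)$-cluster at $v$ survives the sweeps. If $b=1$, this means that $v$ has retired.

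Otherwise $b\le m/2$. Let $B'$ be the ball $B(v,r)$ just before Split$(r_{i,t})$. For any $z\in B'$, the terminals of $B'$ within round-trip distance $r$ of $z$ are pairwise within $2r\le4R_i$. So there are fewer than $b$ of them. Hence at most $m^2/2$ ordered pairs in $B'$ are within distance $r$ in both directions. Of the remaining ordered pairs $(z,u)$, at most half satisfy $\mathrm{dist}_H(z,u)\le r$. Thus $p\le\frac34m^2$ in Lemma 5.4, and the $i$-th factor falls from $m$ to at most $0.87m$ in expectation. ∎

*Proof of Theorem 3.2.* By Lemmas 5.1 and 5.5, w.h.p. every request whose witness stays intact is served. The $JL$ splits damage at most $k/20+o(k)$ witnesses in expectation.

There are $K^{13+o(1)}$ attempts. In each, every machine makes $2L+1$ calls, and the machines recruit from disjoint sets of the $2k$ terminals. By (2), the attempts delete at most $k/(cK)$ edges in total. These damage at most $k/K$ witnesses. So at least $k'-k/10$ requests are served in expectation.

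Every value of $\Lambda$ is at most $R_L=h(2L)^{O(L)}\log^{O(1)}n$. An output walk consists of two attachment walks and $O(\log n)$ machine walks, each of length $O(2^L\tau\Lambda\log n)$. This gives the bound on $\lambda$. By (1), each attempt takes $C\cdot\mathsf{poly}=c(hK)^{O(1)}$ rounds and outputs walks of congestion $c(hK)^{O(1)}$. Each split takes $O(R_L)$ rounds. Summing over all attempts and splits completes the proof. ∎

## A The Reduction from Task 1 to Task 2

We lower the congestion with exponential edge lengths, as in [AAP93].

*Proof of Theorem 1.3.* Let $\lambda$ and $\omega$ be the guarantees of Theorem 3.2 for parameters $(c,2h)$ on instances of size $O(hn)$. We may assume $\omega\ge80\lambda$. Put $F=\omega c$ and $I=\lfloor\omega/(80\lambda)\rfloor$.

A *pass* on $k$ requests has $I$ iterations. At the start of an iteration, let $f_e$ be the number of traversals of $e$ by the walks found so far in the pass. The tail of $e$ learns $f_e$ from tokens sent along these walks. Set $\ell_e=2^{\lfloor f_e/F\rfloor}$. Omit the edges with $\ell_e>2h$, and subdivide each other edge into $\ell_e$ edges, with the tail simulating the new vertices. Then solve Task 2 for all $k$ requests with parameters $(c,2h)$.

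An iteration increases $f_e$ by at most $F$, so $f_e=O(F\log n)$ throughout. For the same reason, the $i$-th traversal of $e$ occurs when $\ell_e\ge2^{\lfloor i/F\rfloor-1}$. Summing over $i$, the traversals of $e$ have had total length at least $F(\ell_e-1)/2$, where $\ell_e$ is the current length. All walks of the pass have total length at most $I\cdot2k\cdot2\lambda h$. Hence
$$c\sum_e(\ell_e-1)\le\frac{8Ik\lambda h}{\omega}\le\frac{kh}{10}.$$
The left side bounds the total increase in the lengths of the witnesses. So in every iteration at least $0.9k$ witnesses have length at most $2h$, and at least $0.8k$ requests are served in expectation.

At the end of the pass, each request picks an iteration uniformly at random. If it was served in that iteration, it keeps the two walks and shortens them to simple paths. The end with the smaller identifier makes the choice and announces it along the kept walk.

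The expected load on $e$ is at most $f_e/I=O(\lambda c\log n)$, and a Chernoff bound gives the same order w.h.p. A pass finishes a constant fraction of its requests in expectation, and the remaining requests are still $(c,h)$-feasible. So $O(\log n)$ passes finish all requests w.h.p., and $\alpha=O(\lambda\log^2n)$. The total time is $c(hK)^{O(1)}$. ∎

## B Coding and Routing Are Equivalent up to Polylogarithmic Factors

We use the approximate duality between flows and cuts for symmetric demands.

**Theorem B.1** ([KPRT97]). *Consider a directed graph with arc capacities and $k$ pairs of nodes. Let $\nu$ be the maximum weight of a fractional packing of closed walks, each containing both nodes of some pair. There is a set of arcs of capacity $O(\nu\log^2(k+1))$ whose removal leaves no pair inside one strongly connected component.*

*Proof of Theorem 1.4.* Take a $T$-round protocol and any $k\ge1$ of the requests, and fix the input bits of the others to $0$. Build a graph $\hat G$ with a node $(x,t)$ for each vertex $x$ and time $0\le t\le T$, and a node for each of the $2k$ terminals. It has the following arcs.

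- For each edge $(x,y)$ and time $t\ge1$, a *message arc* $(x,t-1)\to(y,t)$ of capacity $1$.
- For each vertex $x$ and time $t\ge1$, an arc $(x,t-1)\to(x,t)$ of infinite capacity.
- For each terminal $u$ at a vertex $x$, an arc $u\to(x,0)$ of infinite capacity and a *return arc* $(x,T)\to u$ of capacity $1$.

**Every Cut Is Large.** Let $Y$ be a set of unit-capacity arcs such that no request has both terminals in one strongly connected component of $\hat G-Y$. Order the components topologically. Discard the requests that have a return arc in $Y$, leaving $k_0\ge k-|Y|$ requests. For each of these, let the bit of its later terminal be *free*. Fix all other bits to $0$. Fix the randomness so that the protocol is correct on at least $\frac23\cdot2^{k_0}$ of these inputs.

We claim that two distinct correct inputs produce different messages on $Y$. Suppose not. Take an earliest terminal $u$ whose free bit differs, and let $u'$ be its partner. The output of $u'$ is determined by the messages on $Y$ and the bits of the terminals that can reach $u'$ in $\hat G-Y$. These terminals are no later than $u'$, hence strictly earlier than $u$, so their bits agree. Then $u'$ gives the same output on both inputs, a contradiction.

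Thus $2^{O(|Y|\log n)}\ge\frac23\cdot2^{k_0}$, which gives $|Y|=\Omega(k/\log n)$.

**Extracting Short Walks.** By Theorem B.1, $\nu=\Omega(k/\log^3n)$. The return arcs have total capacity $2k$. So at least half of the weight of an optimal packing is on walks that use $O(\log^3n)$ return arcs. Keep only these. They project to closed walks in $G$ of length $O(T\log^3n)$, with total weight at most $T$ on each edge. Each request has weight at most $1$, because of its return arcs.

Independently for each request, choose at most one of its walks, each with probability equal to its weight. Shorten the chosen walk to two simple paths. The congestion is $O(T+\log n)$ w.h.p., and the expected number of chosen walks is $\Omega(k/\log^3n)$. So some outcome meets both bounds. Repeating this $O(\log^4n)$ times on the remaining requests proves the theorem. ∎

## C Routing on Directed Expanders

Place $\deg(v)$ terminals at each vertex $v$ of a directed $\phi$-expander, and let $m=\mathrm{vol}(V)$ be their number. In this appendix, the terminals do not belong to requests.

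**Lemma C.1.** *Given a $(W,\ell_0)$-router, w.h.p. the network can be preprocessed in $\mathrm{poly}(W,\phi^{-1},\log n)$ one-way rounds so that it can simulate an $m$-processor, $m$-cell CRCW PRAM with the same slowdown. Inputs and outputs are held by the terminals.*

*Proof.* We first show that for a suitable $\Lambda=O(\phi^{-1}\log n)$, any edge set $X$ and terminal sets $A,A'$ satisfy
$$|A|,|A'|>2|X|/\phi\quad\Longrightarrow\quad\mathrm{dist}_{G-X}(A,A')\le\Lambda.\tag{3}$$
An out-ball of $A$ in $G-X$ with volume $y\le m/2$ has at least $\phi y-|X|\ge\phi y/2$ outgoing edges. So its volume grows by a factor $1+\phi/2$ per step until it exceeds $m/2$. The same holds for in-balls of $A'$, so the two balls meet.

In particular, the diameter is at most $\Lambda$, and flooding elects one terminal as the first machine. We use Section 4 with $H=G$, $\rho=\Lambda$, $\Gamma=16$, and $C=\lceil256\tau^2W\Lambda\log(2n)/\phi\rceil$.

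Recruiting from a set $S$ gives $|Z|\ge\min\{4|M|,|S|/2\}$. Suppose not. Then more than $|Z|/8$ members are not busy, and more than $|Z|$ terminals of $S$ are not recruited. Each of the latter is at distance more than $\Lambda$ in $G-X$ either from or to the set of non-busy members. The same alternative holds for more than $|Z|/2$ of them. Since $2|X|/\phi\le|Z|/8$, this contradicts (3).

By (3) and the choice of $C$, rebuilding retains at least half of $Z$. So recruiting from all terminals and then rebuilding gives a machine of size at least $\min\{2|M|,m/4\}$. After $O(\log n)$ repetitions, $|M|\ge m/4$.

Now keep this machine and repeatedly recruit from the terminals not yet attached to it. Each call attaches at least half of them, so $O(\log n)$ calls attach all terminals. Facts 2.1 and 2.4 finish the proof. ∎

*Proof of Theorem 1.6.* Lemma 4.3 with $L=\lceil\sqrt{\log n}\rceil$ gives $W=2^{O(\sqrt{\log n})}$. On the PRAM of Lemma C.1, sorting takes polylogarithmic time. To route, sort the tokens by destination and give the $i$-th token for $v$ to the $i$-th terminal of $v$. ∎

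*Proof of Theorem 1.7.* The input of $\mathsf{Route}$ is a list of permutations $\sigma_1,\dots,\sigma_\tau,\pi$ of $N$ slots. Form the layered graph of two consecutive lazy walks. Compute a minimum-congestion fractional routing from each $x$ in the first layer to $\pi(x)$ in the last layer, by linear programming. Round it deterministically [Rag88], which turns fractional congestion $\gamma$ into congestion $O(\gamma+\log(N\tau))$. Output the $2\tau$ stay-or-move decisions of each path. This takes polynomial time, and the output has linear length.

For a shuffler, $\gamma=O(1)$. To see this, send $1/N$ units from $x$ to each slot $y$, and then from $y$ to $\pi(x)$, along lazy walks conditioned on their endpoints. Each endpoint has probability at least $1/(2N)$. So the load in each half is at most twice that of one unconditioned lazy walk from every slot, and the latter is at most $1$ per arc.

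Suppose $\mathsf{Route}$ has the stated circuits. All vertices can agree on them by exhaustive local search. Evaluating them on a PRAM gives a router with $W=\log^{O(1)}n$. Routing, sorting, and MST (with $O(\log n)$-bit weights, by Borůvka's algorithm) take polylogarithmic time with $O(m)$ processors and cells. Lemma C.1 therefore solves them in $\mathrm{poly}(\phi^{-1},\log n)$ rounds. The two-way case follows because an undirected $\phi$-expander, with each edge directed both ways, is a directed $(\phi/2)$-expander. ∎
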